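# Over-parameterized Complex-valued Networks Learn Exponentially Faster than Real-valued Networks via Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex-valued zReLU neuron jumps at the boundary of its sector. The jump makes the expected loss non-smooth and has been treated as an obstacle to learning. We show that it becomes an advantage once a network has more neurons than its target. A real-valued network with redundant neurons is known to learn one real-valued neuron only at rate $\Theta(t^{-3})$. We prove that complex-valued networks suffer no such slowdown. For every target made of non-collinear neurons with a common non-degenerate phase, the loss satisfies a Polyak–Łojasiewicz inequality whenever the loss and the phase error are below fixed thresholds. All constants are independent of the width and the input dimension, and gradient flow converges exponentially. For one target neuron, this rate holds from small random weights with high probability. We also show that redundant neurons merge in finite time near a regular minimum, where a reparameterized gradient descent converges linearly. The acceleration comes from boundary terms of the gradient. Back-propagation omits these terms and can be as slow as $\Theta(t^{-1})$.

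**Keywords:** Complex-valued Neural Networks, Over-parameterization, Gradient Flow, Convergence Rate, Polyak–Łojasiewicz Inequality

## 1. Introduction

Complex-valued neural networks (CVNNs) are designed for signals that carry a phase. Wu et al. (2023, 2026) compared them with real-valued neural networks (RVNNs) by training one zReLU neuron on one complex input. They found that the complex-valued neuron learns more targets but converges more slowly. Reparameterizing the phase restores linear convergence for a real-valued target. For a complex-valued target their rate remains $O(t^{-1})$, because the jump of the activation creates a corner in the loss and calls for vanishing step sizes.

In that comparison, the benchmark is the linear convergence of one real-valued neuron. This benchmark is fragile: with a single redundant neuron, an RVNN slows down to $\Theta(t^{-3})$ (Xu and Du, 2023). We therefore ask

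*Does a redundant complex-valued neuron cost as much as a redundant real-valued one?*
*Can the jump that hinders one neuron help a network?*

A small example suggests the answer. Split the target weight into two halves and tilt them by angles $\pm\theta$, keeping their sum fixed. The residual lives on slivers of angle $\theta$. For ReLU its height is of order $\theta$, so the loss is of order $\theta^3$ and the restoring force fades. For zReLU its height is constant, so the loss is of order $\theta$ and the force persists. We prove that this mechanism survives the interaction of arbitrarily many neurons in any dimension.

**Table 1:** Rates for over-parameterized networks, each learning a target of its own kind.

| Network and algorithm | Target | Start | Rate |
|---|---|---|---|
| RVNN, gradient flow | one neuron | random weights | $\Omega(t^{-3})$ (Xu and Du, 2023) |
| RVNN, gradient descent | network | small loss | $O(t^{-1})$ (Zhou et al., 2021) |
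| CVNN, gradient flow | network | small loss | $O(e^{-\mu t})$ (Theorem 1) |
| CVNN, gradient flow | one neuron | random weights | $O(e^{-\mu t})$ (Theorem 2) |
| CVNN, reparameterized descent | network | near a minimum | $O(e^{-ct})$ (Theorem 3) |
| CVNN, back-propagation | one neuron | symmetric split | $\Theta(t^{-1})$ (Theorem 4) |

- **Over-parameterized CVNNs learn faster than RVNNs.** Gradient flow converges exponentially without regularization, at a rate independent of width and dimension (Theorems 1 and 2).
- **Redundant complex-valued neurons merge in finite time.** Directions and individually learned phases become exactly those of the target. The same geometry gives linear convergence in discrete time (Theorem 3).
- **Back-propagation loses the advantage.** It can converge more slowly than an RVNN, even arbitrarily close to a global minimum (Theorem 4).

Sections 2 and 3 give related works and the setting. Sections 4–6 present the three findings, and Section 7 concludes. All proofs are in the appendices.

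## 2. Related Works

**Complex-valued Neuron Learning.** The zReLU activation is due to Guberman (2016). We use the symmetric version with a learnable phase from Wu et al. (2023, 2026). Their convergence theorems concern one neuron in complex dimension one, and they leave higher dimensions and over-parameterization to future work.

**Over-parameterized Learning.** Safran et al. (2021) showed that the Polyak–Łojasiewicz (PL) inequality fails near the global minima of over-parameterized ReLU networks. Zhou et al. (2021) proved the weaker bound $\|\nabla L\|\ge cL$ for absolute-value networks below a width-independent loss threshold. Xu and Du (2023) obtained the sharp rate for one ReLU target. From these two papers we borrow the strategy of grouping neurons around targets, using test functions, and exhibiting a descent direction. Linear or nearly linear rates are known after adding a sparsity penalty (Akiyama and Suzuki, 2021; Chizat, 2022) or taking long adaptive steps (Davis et al., 2024). Theorems 1 and 2 use neither.

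**Distance Kernels.** Near a target neuron, our loss resembles the energy distance (Székely and Rizzo, 2013) to a point mass. Hertrich et al. (2023) described the corresponding flow on the line. For regular target densities, Chizat et al. (2026) proved exponential convergence with the Coulomb kernel and polynomial rates with smoother Riesz kernels, for which Rosenzweig et al. (2026) ruled out a global PL inequality. Here the target is atomic and the particle masses are trained.

## 3. Preliminaries

**Notations.** We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and write $\langle w,x\rangle=w^\top\bar x$ and $w\cdot x=\operatorname{Re}\langle w,x\rangle$. The input is $x\sim\mathcal N(0,\mathbf I_{2d})$. For functions and random variables, $(f,g)=\mathbb E[fg]$ and $\|f\|^2=(f,f)$. A complex-valued neuron is
$$f_{w,\psi}(x)=\sigma_\psi(\langle w,x\rangle),\qquad \sigma_\psi(z)=\operatorname{Re}(z)\,\mathbb I(|\arg z|\le\psi).$$
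The phase $\psi=\pi/2$ gives a real-valued ReLU neuron.

**Learning a Network.** The target, the learning network, and the loss are
$$F^*=\sum_{j=1}^m a_jf_j^*,\qquad F=\sum_{i=1}^n f_{w_i,\psi_i},\qquad L=\tfrac12\|F-F^*\|^2,$$
where $f_j^*=f_{v_j,\psi_j^*}$. Throughout, $a_j>0$, $\|v_j\|=1$, $\psi_j^*\in(0,\pi/2)$, and $|\langle v_j,v_k\rangle|<1$ for $j\ne k$. We write $w_i=r_ip_i$ with $r_i=\|w_i\|$, and set $f_i=f_{p_i,\psi_i}$, $M=\sum_ir_i$, and $R=F-F^*$.

When all target phases equal $\psi^*$, we call the phase *shared* if all $\psi_i$ are one learnable parameter $\psi$, and *frozen* if they are fixed at $\psi^*$.

**Learning Algorithm.** Let $\xi$ collect the learnable parameters. The loss is locally Lipschitz by Lemma 5. Its Clarke subdifferential $\partial L$ is the convex hull of limits of gradients, and any null set may be avoided when taking these limits (Clarke, 1983, Theorem 2.5.1). A *gradient flow* is an absolutely continuous solution of $\dot\xi\in-\partial L(\xi)$. Solutions exist and extend as long as they remain in a compact subset of the domain.

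By homogeneity, $L$ is a constant multiple of the integral of $R^2$ over the unit ball. This integrand is globally subanalytic, so $L$ is definable in an o-minimal structure (Comte et al., 2000). For a locally Lipschitz definable loss, every gradient flow satisfies
$$dL/dt=-\|\dot\xi\|^2\quad\text{for almost every }t\tag{1}$$
(Davis et al., 2020, Lemma 5.2 and Theorem 5.8).

## 4. Over-parameterized Complex-valued Networks Learn Faster

Subsection 4.1 treats general targets once the loss is small. Subsection 4.2 removes the condition on the loss for one target neuron.

### 4.1 Learning a Complex-valued Network

**Theorem 1** *Let the phase be shared or frozen. There exist $\epsilon_0,\delta_0,\mu>0$, depending only on $\psi^*$, the $a_j$, and the $\langle v_j,v_k\rangle$, such that the following holds for all $n$ and $d$. If $L\le\epsilon_0$ and $|\psi-\psi^*|\le\delta_0$, then*
$$\|g\|^2\ge\mu L\quad\text{for every }g\in\partial L.$$
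*Every gradient flow from such a point satisfies $L(t)\le L(0)e^{-\mu t}$. It converges to a global minimum at which each nonzero $w_i$ is a positive multiple of some $v_j$.*

Theorem 1 makes no assumption on individual neurons, which may be arbitrarily light, zero, or far from every target. The condition $\psi^*<\pi/2$ cannot be dropped, since the inequality fails for ReLU networks.

With a frozen phase, every target can be brought below the threshold by the initialization of Zhou et al. (2021), which samples directions and fits nonnegative norms by least squares. By Lemma 7, it suffices that each $v_j$ has a sampled direction nearby, although this may require a width exponential in $d$.

**Challenges.** The map $w\mapsto f_{w,\psi}$ is only $1/2$-Hölder in $L^2$, so the residual cannot be linearized. Moreover, the corner that attracts a neuron to its target also makes neurons repel one another with comparable strength. The net force must be controlled without a lower bound on any $r_i$.

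The proof compares everything with one energy,
$$\mathcal E=\sum_{i,k}r_ir_k\min\{s_i,s_k\},$$
where $s_i$ is the error of neuron $i$ in direction and phase. When all nearby neurons are contracted toward their targets together, attraction and repulsion combine into a sum of squares of order $\mathcal E$. A polynomial test function controls the distant neurons. An averaging argument then finds a radius at which the two groups barely interact. Details are in Appendix B.

### 4.2 Learning One Complex-valued Neuron from Random Weights

**Theorem 2** *Let $m=1$, $a_1=1$, and $q\in(0,1)$, and let the phase be shared. There exist $\delta,\varsigma_0,n_0,t_0>0$, depending only on $\psi^*$ and $q$, with the following property. Suppose that $d\ge2$, $n\ge n_0$, and $|\psi(0)-\psi^*|\le\delta$. Draw the weights independently from $\mathcal N(0,\varsigma^2\mathbf I/(2dn^2))$ with $0<\varsigma\le\varsigma_0$. With probability at least $1-q$, every gradient flow satisfies*
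$$L(t)\le e^{-\mu(t-t_0/n)}\quad\text{for all }t\ge0.$$
*If the phase is frozen, one can take $n_0=1$.*

The frozen case is the model of Xu and Du (2023) with the half-plane replaced by a sector. For $n\ge2$, sufficiently large dimension, and small Gaussian initialization, they prove that ReLU gradient flow has $L(t)=\Omega(t^{-3})$ with high probability. Thus any narrowing of the half-plane turns a polynomial rate into an exponential one. If $\psi^*$ is unknown, drawing $\psi(0)$ uniformly gives a success probability bounded below independently of $n\ge n_0$ and $d$.

**Challenges.** A narrow sector may overlap the target very little, so we must exclude stationary directions in every dimension. As the norms grow, the repulsion also ceases to be a small perturbation.

The proof has three stages. In Stage I, most neurons align while they are still small, as in Xu and Du (2023). In Stage II, one monotone quantity carries this alignment through the growth of the norms. Its construction is inspired by the normalized margin of Lyu and Li (2020). Stage III applies Theorem 1. Details are in Appendix C.

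## 5. Redundant Complex-valued Neurons Merge in Finite Time

We now let every neuron learn its own phase, and we allow different target phases. A *regular minimum* is a point at which, for some assignment $j(i)$,
$$p_i=v_{j(i)},\qquad\psi_i=\psi^*_{j(i)},\qquad r_i>0,\qquad\sum_{j(i)=j}r_i=a_j.$$

For discrete time, we reparameterize each weight by its norm and direction (Salimans and Kingma, 2016). Given any Clarke subgradient $(g_{r_i},g_{p_i},g_{\psi_i})_i$ in these coordinates, with $g_{p_i}$ tangent to the sphere, update
$$r_i\leftarrow r_i-\eta g_{r_i},\qquad p_i\leftarrow\frac{p_i-\eta_tg_{p_i}}{\|p_i-\eta_tg_{p_i}\|},\qquad\psi_i\leftarrow\psi_i-\eta_tg_{\psi_i},\qquad\eta_t=\eta_0\gamma^t.\tag{2}$$

**Theorem 3** *Fix a regular minimum, with any $n,m,d$.*

*(a) Every gradient flow that starts sufficiently close to it satisfies $p_i=v_{j(i)}$ and $\psi_i=\psi^*_{j(i)}$ for all $i$ after a finite time, and its loss decays exponentially.*

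*(b) There is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, every $\eta\in(0,1/n]$, and every sufficiently small $\eta_0>0$, iteration (2) satisfies $L_t=O(e^{-ct})$ for some $c>0$ from every sufficiently close starting point.*

The constants here may depend on the minimum. The loss has a corner in all directions and phases simultaneously, and it is quadratic in the total norm assigned to each target. The first group of variables suits the geometrically decaying steps of Goffin (1977), and the second suits a constant step. Details are in Appendix D.

## 6. Back-propagation Loses the Advantage

For a discontinuous integrand, differentiating before averaging omits boundary terms (see, e.g., Lee et al., 2018). Averaged back-propagation therefore follows
$$\dot w_i=-\mathbb E\big[R(x)\,\mathbb I(|\arg\langle w_i,x\rangle|\le\psi_i)\,x\big],\tag{3}$$
which coincides with gradient flow for ReLU but not for zReLU.

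**Theorem 4** *Let $d=m=1$, $n=2$, and $a_1=v_1=1$, with frozen phase. For every sufficiently small $b_0>0$, the solution of (3) from $w_{1,2}=\frac12\pm\mathrm ib_0$ satisfies $L(t)=\Theta(t^{-1})$.*

Gradient flow merges the same two neurons in finite time. Back-propagation closes their angle at rate $1/t$, as in an RVNN, while the loss is linear rather than cubic in that angle. Details are in Appendix E.

## 7. Conclusions and Prospects

The jump of the zReLU activation removes the slowdown caused by over-parameterization, provided that the algorithm uses the true gradient of the expected loss.

Our results assume Gaussian inputs, positive output weights, no biases, and an initial phase near the target phase. We do not claim a linear rate for gradient descent with one constant step size, which can oscillate across the corner. Theorem 4 suggests estimating the boundary terms from finite samples as a next step. Global convergence from Gaussian weights for several target neurons also remains open.

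## Appendix A. Useful Lemmas

Unless stated otherwise, $c,C>0$ and implied constants depend only on the $a_j$, $\psi_j^*$, and $\langle v_j,v_k\rangle$.

Let $H$ be the Heaviside function with $H(0)=1/2$. For $w=rp$ and $\psi\in(0,\pi/2)$, define the normals $\nu^\pm=e^{\pm\mathrm i(\pi/2-\psi)}p$. Then
$$\nu^++\nu^-=2\sin\psi\;p,\qquad f_{w,\psi}(x)=(w\cdot x)H(\nu^+\cdot x)H(\nu^-\cdot x)\quad\text{a.e.}\tag{4}$$
We always use this representative. It is continuous outside its two *faces* $\{\nu^\pm\cdot x=0,\ p\cdot x\ge0\}$.

A family of neurons is *generic* if its weights are nonzero and no two members have a common face. For any fixed phases, almost all weights make the learning and target neurons together generic. We write
$$\mathbb E[G\,H'(\nu\cdot x)]=\frac{\mathbb E[G\mid\nu\cdot x=0]}{\sqrt{2\pi}\,\|\nu\|}.$$

**Lemma 5** *For neurons $f=f_{w,\psi}$ and $g=f_{w',\psi'}$, the product $(f,g)$ is locally Lipschitz in the parameters, and is $C^1$ where the pair is generic. There, its derivative along a motion of $(w,\psi)$ is*
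$$(\dot f,g):=\mathbb E[(\dot w\cdot x)H(\nu^+\cdot x)H(\nu^-\cdot x)g]+\sum_\pm\mathbb E[(w\cdot x)_+(\dot\nu^\pm\cdot x)\,g\,H'(\nu^\pm\cdot x)].\tag{5}$$
*The derivative of $\frac12\|f\|^2$ is $(\dot f,f)$. Formula (5) is unchanged by positive rescaling of the normals, and $|(\dot f,g)|\le C\|w'\|(\|\dot w\|+\|w\||\dot\psi|)$. If $p,\tilde p,w'$ are unit vectors, then*
$$|(f_{p,\psi}-f_{\tilde p,\tilde\psi},g)|\le C(\|p-\tilde p\|+|\psi-\tilde\psi|).\tag{6}$$

**Proof.** Mollify $H$ in $f$ and differentiate under the expectation. In each term containing $H'$, condition on $\nu^\pm\cdot x$. Since $|g|\le|w'\cdot x|$, the derivatives obey the stated bound uniformly in the mollification. This gives the Lipschitz claims and (6).

By (4), the other gate equals $H(p\cdot x)$ on $\{\nu^\pm\cdot x=0\}$. For a generic pair, the discontinuities of $g$ meet each face of $f$ in a null set. Dominated convergence therefore gives locally uniform convergence of the derivatives to (5).

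The same argument applies to $\frac12\mathbb E[(w\cdot x)^2H(\nu^+\cdot x)H(\nu^-\cdot x)]$. Its face terms carry the factor $1/2=H(0)$, as required. Invariance under rescaling follows because $\nu^\pm\cdot x=0$ on the corresponding face. □

**Lemma 6** *If $U\ne0,U',Y_1,\dots,Y_l$ are jointly centered Gaussian, then*
$$\mathbb E\big[|Y_1\cdots Y_l|\,\mathbb I(|U|\le|U'|)\big]\le C_l\frac{\|U'\|}{\|U\|}\|Y_1\|\cdots\|Y_l\|.$$

**Proof.** Write $U$ and $U'$ as linear functions of a standard planar Gaussian $z$, with $U=\|U\|z_1$. The event implies $|z_1|/|z|\le\|U'\|/\|U\|$. This confines the direction of $z$ to a set of probability $O(\|U'\|/\|U\|)$. Given that direction, the conditional $L^l$ norm of each $Y_k$ is at most $C_l\|Y_k\|$. Hölder's inequality completes the proof. □

For a set $N$ of nonzero learning neurons and an assignment $j(i)$, define
$$s_i=\|p_i-v_{j(i)}\|+|\psi_i-\psi^*_{j(i)}|,\qquad J=\sum_{i\in N}r_i(f_i-f^*_{j(i)}),$$
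$$\mathcal E=\sum_{i,k\in N}r_ir_k\min\{s_i,s_k\}=\int_0^\infty\Big(\sum_{i\in N,\ s_i>s}r_i\Big)^2ds.$$
If all $s_i\le\delta$, the Cauchy–Schwarz inequality on $[0,\delta]$ gives
$$\sum_{i\in N}r_is_i\le\sqrt{\delta\mathcal E}.\tag{7}$$

For small $s_i$, use the coordinates
$$p_i=\frac{e^{\mathrm i\theta_i}(v_{j(i)}+u_i)}{\sqrt{1+\|u_i\|^2}},\qquad\langle u_i,v_{j(i)}\rangle=0,\qquad\Delta_i=\psi_i-\psi^*_{j(i)}.$$
They satisfy $\|(\theta_i,u_i,\Delta_i)\|\asymp s_i$. The *dilation* multiplies all these coordinates by $\lambda$ and keeps the $r_i$ fixed. In the next lemma and its applications, a dot denotes the derivative at $\lambda=1$, and (5) is extended bilinearly.

**Lemma 7** *There is $\delta_1>0$ such that, if $s_i\le\delta\le\delta_1$ for all $i\in N$, then:*

1. *$c\mathcal E\le\|J\|^2\le C\mathcal E$.*
2. *$|(J,g)|+|(\dot J,g)|\le C\sqrt{\delta\mathcal E}$ for every neuron $g$ with unit weight.*
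3. *$(\dot J,J)\ge c\mathcal E$ at generic points.*

**Proof.** Lemma 5 and (7) give claim 2. Applying (6) to either factor of $(f_i-f^*_{j(i)},f_k-f^*_{j(k)})$ bounds it by $C\min\{s_i,s_k\}$, which gives the upper bound in claim 1. We next prove claim 3.

**Step 1: the normals.** Let $v=v_{j(i)}$, and let $\nu_{*j(i)}^\pm=\omega^\pm v$ be the unit normals of this target. With $\vartheta=\theta_i\mp\Delta_i$, we can rescale the normals of neuron $i$ to
$$\nu_i^\pm=\nu^\pm_{*j(i)}+e_i^\pm,\qquad e_i^\pm=\omega^\pm\big[\mathrm i\tan\vartheta\;v+(1+\mathrm i\tan\vartheta)u_i\big].$$
This formula shows that
$$e_i^\pm\cdot\nu^\pm_{*j(i)}=0,\qquad\dot e_i^\pm=e_i^\pm+O(\|e_i^\pm\|^2),\qquad\max_\pm\|e_i^\pm\|\asymp s_i.$$
By our assumptions on the target, its $2m$ normals are pairwise non-parallel.

**Step 2: the small terms.** Put $I_k^\pm=H(\nu_k^\pm\cdot x)-H(\nu^\pm_{*j(k)}\cdot x)$, so that
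$$|I_k^\pm|\le\mathbb I\big(|\nu^\pm_{*j(k)}\cdot x|\le|e_k^\pm\cdot x|\big).$$
For either choice of sign,
$$f_k-f^*_{j(k)}=(v_{j(k)}\cdot x)\big[H(\nu^\mp_{*j(k)}\cdot x)I_k^\pm+H(\nu_k^\pm\cdot x)I_k^\mp\big]+O\big(|(p_k-v_{j(k)})\cdot x|\big).\tag{8}$$
Insert (8) into $(\dot f_i,f_k-f^*_{j(k)})$. By Lemma 6, the first term of (5) is $O(s_is_k)$.

Now consider the $+$ face of neuron $i$; the other face is symmetric. Write $\nu=\nu^+_{*j(i)}$, let $y$ be a standard Gaussian on the real hyperplane $\nu^\perp$, and put $X_k=e_k^+\cdot y$ for the neurons with $j(k)=j(i)$. Integrating out the $\nu$ coordinate shows that the face term equals
$$\mathbb E_y\big[\phi(X_i)(p_i\cdot x)_+(\dot e_i^+\cdot y)(f_k-f^*_{j(k)})(x)\big],\qquad x=y-X_i\nu,\tag{9}$$
where $\phi$ is the standard normal density.

For every target normal $\nu'\ne\nu$, the variable $\nu'\cdot x$ has standard deviation at least $c$. Hence Lemma 6 bounds every contribution of (8) to (9) by $O(s_is_k)$, except for the term containing $I_k^+$ when $j(k)=j(i)$.

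**Step 3: the main term.** In that term, $I_k^+=H(X_k-X_i)-H(-X_i)$, which vanishes unless $|X_i|\le|X_k|$. Genericity gives $e_i^+\ne0$. By Lemma 6, replacing $\dot e_i^+\cdot y$ with $X_i$ costs at most
$$C\|e_i^+\|^2\,\|e_k^+\|/\|e_i^+\|=O(s_is_k).$$
Define $\ell(X,X')=X[H(X'-X)-H(-X)]$. Checking the possible signs gives
$$0\le\ell(X,X')\le|X'|,\qquad\ell(X,X')+\ell(X',X)=\min\{|X|,|X'|\}\,\mathbb I(XX'>0).$$
By (4), $\nu^-_{*j(i)}\cdot x=2\sin\psi^*_{j(i)}\,(v\cdot x)+X_i$. The remaining factor $\phi(X_i)(p_i\cdot x)_+(v\cdot x)H(\nu^-_{*j(i)}\cdot x)$ is therefore within $O(s_i)$ of $\phi(0)(v\cdot y)_+^2$ in $L^2$. Thus (9) equals
$$\phi(0)\,\mathbb E\big[(v\cdot y)_+^2\,\ell(X_i,X_k)\big]+O(s_is_k).\tag{10}$$
This includes the case $k=i$.

**Step 4: summation.** Summing over the neurons assigned to this target gives
$$\sum_{i,k}r_ir_k\ell(X_i,X_k)=\frac12\int_0^\infty\Big[\Big(\sum_{X_i>s}r_i\Big)^2+\Big(\sum_{X_i<-s}r_i\Big)^2\Big]ds\ge\frac14\int_0^\infty\Big(\sum_{|X_i|>s}r_i\Big)^2ds.$$
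The event $|X_i|>\|e_i^+\|$ is symmetric under $y\mapsto-y$ and has probability above $0.3$. The variable $v\cdot y$ has variance $\cos^2\psi^*_{j(i)}>0$; this is where the jump is needed. It follows that $\mathbb E[(v\cdot y)_+\mathbb I(|X_i|>\|e_i^+\|)]\ge c$.

Apply Jensen's inequality at each $s$. The main terms in (10), weighted by $r_ir_k$, then sum to at least
$$c\int_0^\infty\Big(\sum_{\|e_i^+\|>s}r_i\Big)^2ds.$$
Adding the $2m$ faces and using (7), we obtain
$$(\dot J,J)\ge c\mathcal E-C\Big(\sum_{i\in N}r_is_i\Big)^2\ge(c-C\delta)\mathcal E.$$
This proves claim 3 for small $\delta_1$.

Finally, two of these neurons, targets included, share a face exactly when they have the same target and the same $(\theta\mp\Delta,u)$ for one sign. Dilation therefore preserves genericity. It multiplies $\mathcal E$ by a factor comparable to $\lambda$. After decreasing $\delta_1$, claim 3 gives $\frac{d}{d\lambda}\|J_\lambda\|^2\ge c\mathcal E$ on $(0,1]$. Integration proves the lower bound in claim 1 at generic points, and continuity extends it to all points. □

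## Appendix B. Proof of Theorem 1

Write $\Delta=\psi-\psi^*$ and assign each nonzero neuron to a nearest $v_j$. Define
$$T(s)=\sum_{s_i>s}r_i,\qquad b_j=\sum_{j(i)=j}r_i-a_j.$$
For a set $N$ of nonzero neurons, let $M_j$ be the total norm of its members assigned to $j$. Put $\beta_j=M_j-a_j$ and $Y=\sum_j\beta_jf_j^*$. Let $F_{\rm out}$ and $T_{\rm out}$ be the sum and the total norm of the neurons outside $N$. Then
$$R=J+Y+F_{\rm out},\qquad\|\beta-b\|\le T_{\rm out}.\tag{11}$$
Lemma 9 in Subsection B.1 provides $\delta_0>0$ such that $|\Delta|\le\delta_0$ implies
$$|\Delta|M^2\le\int_0^\infty T(s)^2ds\le CL,\qquad\|b\|^2\le CL.\tag{12}$$

**Proof of Theorem 1.** Fix a point with $0<L\le\epsilon_0$ and $|\Delta|\le\delta_0$. For small $\epsilon_0$, (12) gives $c\le M\le C$ and $|\Delta|\le CL$. We will choose a small $\kappa\in(0,\delta_1]$ first and $\epsilon_0\le1$ afterwards. Only constants written $C_\kappa$ depend on $\kappa$.

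**Step 1: choosing the radius.** The interval $[\kappa e^{-1/\kappa},\kappa]$ has mass $1/\kappa$ under $ds/s$. By (12), it contains a radius $\delta$, different from every $s_i$, with $\delta T(\delta)^2\le C\kappa L$. Take $N=\{i:r_i>0,\ s_i<\delta\}$. Then
$$\delta(\|\beta\|+T_{\rm out})^2\le C\kappa L,\qquad(\|\beta\|+T_{\rm out})^2\le C_\kappa L,\qquad\mathcal E\le CL.\tag{13}$$
For small $\epsilon_0$, we also have $M_j>a_j/2$. In Steps 2 and 3, we keep $N$ and the assignment fixed and work at nearby generic points.

**Step 2: rescaling the norms.** Let $Z_1$ have component $(\beta_{j(i)}/M_{j(i)})w_i$ for $i\in N$, component $w_i$ for $i\notin N$, and no phase component. Let $J_j$ be the part of $J$ assigned to $j$. Homogeneity, (11), and Lemma 7 give
$$\nabla L\cdot Z_1=\Big(R,\ R-\sum_j\frac{a_j}{M_j}J_j\Big)\ge2L-C\sqrt{L\mathcal E}\ge L-C\mathcal E.$$

**Step 3: dilating the errors.** Let $Z_2$ be the velocity of the dilation of $N$. Its phase component is $\Delta$, which is zero in the frozen case. A shared phase also moves the neurons outside $N$, and by Lemma 5 this contributes $O(|\Delta|T_{\rm out})$. Lemma 7 and Young's inequality give
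$$\begin{aligned}\nabla L\cdot Z_2&\ge(\dot J,J)+(\dot J,Y+F_{\rm out})-C|\Delta|T_{\rm out}\\&\ge c\mathcal E-C\delta(\|\beta\|+T_{\rm out})^2-C|\Delta|T_{\rm out}.\end{aligned}$$

**Step 4: the PL inequality.** Choose $\Lambda$, independent of $\kappa$, so that the terms in $\mathcal E$ cancel for $Z=Z_1+\Lambda Z_2$. The resulting inequality is linear in the gradient, and all its other ingredients are continuous. It therefore holds for every $g\in\partial L$ at the original point. By (13),
$$g\cdot Z\ge L-C\kappa L-C_\kappa L^{3/2}\ge L/2,$$
once $\kappa$ and then $\epsilon_0$ are small enough. Since $\sum_{i\in N}r_i^2s_i\le\mathcal E$, we also have
$$\|Z\|^2\le C(\|\beta\|^2+T_{\rm out}^2+\mathcal E+\Delta^2)\le C_\kappa L.$$
The Cauchy–Schwarz inequality yields $\|g\|^2\ge\mu L$.

**Step 5: convergence.** Decrease $\epsilon_0$ so that $|\Delta|\le CL$ implies $|\Delta|\le\delta_0/2$. The loss does not increase, so by continuity the flow never leaves the phase window. Then (1) gives $dL/dt\le-\mu L$.

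While $L>0$, it also gives $\frac d{dt}\sqrt L\le-\frac12\sqrt\mu\,\|\dot\xi\|$. Hence the trajectory has finite length and converges to a point with $L=0$. There, (12) forces $s_i=0$ for every nonzero neuron. □

### B.1 Growth of the Loss

The next lemma constructs a dual certificate, in the sense of sparse measure recovery (see Chizat, 2022). For unit $p$, put $t_j=\langle p,v_j\rangle$ and
$$P(p)=\sum_{j=1}^m\big(2-\operatorname{Re}t_j^2-\operatorname{Re}t_j^3\big)\prod_{k\ne j}(1-|t_k|^2).$$

**Lemma 8** *We have $P\ge0$ and $P(v_j)=0$. For each $\delta>0$, there is $c_\delta>0$, independent of $d$, such that $P(p)\ge c_\delta$ whenever $\min_j\|p-v_j\|\ge\delta$. Moreover, there is a function $h$ with $\|h\|\le C$ and*
$$|(h,f_{p,\psi})-P(p)|\le C|\psi-\psi^*|\quad\text{for all unit }p.$$

**Proof.** The first two properties are immediate. The polynomial depends only on the projection of $p$ onto $V=\operatorname{span}_{\mathbb C}\{v_j\}$. On the unit ball of $V$, it is positive if all $|t_j|<1$. If $|t_j|=1$, then $|t_k|<1$ for $k\ne j$, and $P=0$ requires $t_j^2=t_j^3=1$, that is, $t_j=1$. Compactness gives $c_\delta$.

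For a standard Gaussian $z$ in $\mathbb R^2=\mathbb C$, write
$$\Sigma(\zeta)=\mathbb E\sigma_\psi(z+\zeta)=\sum_{k,l\ge0}\gamma_{kl}(\psi)\zeta^k\bar\zeta^l.$$
The coefficients are smooth in $\psi$. For $a\in V$, a Gaussian shift gives
$$\big(e^{a\cdot x-\|a\|^2/2},f_{p,\psi}\big)=\Sigma(\langle p,a\rangle).$$
Compare Taylor coefficients in $(\bar a,a)$. For every monomial $Q$ of bidegree $(k,l)$ in the $V$-coordinates of $p$ and their conjugates, we obtain a polynomial $h_Q$ on $V$ with $\mathbb E[h_Qf_{p,\psi}]=\gamma_{kl}(\psi)Q(p)$.

All monomials of $P$ have $|k-l|\in\{0,2,3\}$. It thus suffices to show that $\gamma_{kl}(\psi^*)\ne0$ for these indices; we then take the real part of the corresponding combination of the $h_Q$.

The heat equation and the homogeneity of $\sigma_\psi$ give $4\partial_\zeta\partial_{\bar\zeta}\Sigma=\Sigma-\zeta\cdot\nabla\Sigma$. Therefore
$$4(k+1)(l+1)\gamma_{k+1,l+1}=(1-k-l)\gamma_{kl}.$$
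The factor $1-k-l$ never vanishes for our indices. Finally, $\gamma_{k0}=\gamma_{0k}=\mathbb E[\sigma_\psi(z)\bar z^k]/(2^kk!)$ is a positive multiple of $\int_{-\psi}^\psi\cos\alpha\cos k\alpha\,d\alpha$. For $k=0,2,3$, these integrals are
$$2\sin\psi,\qquad2\sin\psi-\tfrac43\sin^3\psi,\qquad2\sin\psi\cos^3\psi,$$
which are all positive on $(0,\pi/2)$. □

**Lemma 9** *There is $\delta_0>0$ such that (12) holds whenever $|\Delta|\le\delta_0$.*

**Proof.** The first inequality holds because every $s_i\ge|\Delta|$.

Take $N=\{i:r_i>0,\ s_i\le\delta\}$. The $f_j^*$ jump across different hyperplanes, so they are linearly independent and $\|Y\|^2\ge c\|\beta\|^2$. By Lemma 7, we can fix $\delta$ so small that
$$c(\mathcal E+\|\beta\|^2)\le\|J+Y\|^2\le4L+2T_{\rm out}^2.$$
If $|\Delta|\le\delta/2$, every nonzero neuron outside $N$ has direction at distance at least $\delta/2$ from all $v_j$. Lemma 8 then gives
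$$C\sqrt L\ge(h,R)\ge cT_{\rm out}-C|\Delta|M.$$
Since $s_i\le4$, we have $\int T^2\le2\mathcal E+8T_{\rm out}^2$. Combining these estimates with (11) yields
$$\int T^2+\|b\|^2\le CL+C\Delta^2M^2\le CL+C|\Delta|\int T^2.$$
The last term is absorbed when $\delta_0$ is small. □

## Appendix C. Proof of Theorem 2

Write $v=v_1$, $K_\psi(p)=(f_{p,\psi},F^*)$, $K=K_{\psi^*}$, and $K_0=K(v)=\|F^*\|^2<1/2$. Gradients of $K_\psi$ are taken on the unit sphere. Lemma 10 in Subsection C.1 shows that $K$ has no stationary point with value in $(0,K_0)$.

**Proof of Theorem 2.** Apply Lemma 5 at generic points and pass to Clarke subgradients. For almost every $t$,
$$\dot r_i=K_\psi(p_i)-(F,f_i),\qquad r_i\dot p_i=\nabla K_\psi(p_i)+O(M),\qquad|\dot\psi|\le CM(M+1).\tag{14}$$
The first identity requires $r_i>0$. The second also requires that neuron $i$ shares no face with the target. Note that $0\le(F,f_i)\le M$.

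Let $S=(n\sum_ir_i^2)^{1/2}\ge M$. We use the time $\tau=nt$ and denote derivatives in $\tau$ by primes.

**Choice of constants.** Set $\epsilon=\min\{\epsilon_0/5,1/30\}$ and $\bar K=(1+\epsilon)K_0$. For uniform $p$ and $d\ge2$,
$$\Pr[|\langle p,v\rangle|^2>1-s]=s^{d-1}\le s\qquad(0<s<1).$$
By Lemma 10, there is thus $K_1\in(0,K_0/2)$, independent of $d$, with $\Pr[K(p)<K_1]\le\epsilon q/4$.

Let $\mathcal A=\{p:K_1/2\le K(p)\le(1-\epsilon)K_0\}$. By Lemmas 5 and 10 and compactness, there are $\kappa>0$ and $\delta\in(0,\delta_0/2]$ such that $|\psi-\psi^*|\le2\delta$ implies
$$|K_\psi-K|\le\min\{\epsilon K_0,K_1/4\},\qquad\|f_{p,\psi}\|^2\le\bar K,\qquad\nabla K\cdot\nabla K_\psi\ge2\kappa\ \text{ on }\mathcal A,$$
and no neuron with direction in $\mathcal A$ shares a face with the target. Unitary invariance reduces this compactness argument to $d=2$, so the constants do not depend on $d$.

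Choose $0<\tau_1\le\min\{\epsilon K_0,K_1/4\}$ so small that, when $M\le\tau_1$, the $O(M)$ term in (14) changes the last inner product by at most $\kappa$. Put $t_0=\tau_1+1/(\epsilon K_0)$.

As long as $S\le1$, we have $|\psi'|\le C/n$. For $n\ge n_0$, the phase therefore stays within $2\delta$ of $\psi^*$ while $S\le1$ and $\tau\le t_0$. This is the only use of $n_0$.

Call neuron $i$ *good* if $K(p_i(0))\ge K_1$ and $0<nr_i(0)\le\sqrt\varsigma$. We have $\mathbb E[n^2r_i(0)^2]=\mathbb E[S(0)^2]=\varsigma^2$. For small $\varsigma_0$, Markov's inequality shows that, with probability at least $1-q$, at least $(1-\epsilon)n$ neurons are good and $S(0)\le\epsilon K_0\tau_1$. We work on this event.

**Stage I: alignment.** Every neuron satisfies $(nr_i)'\le\bar K$ almost everywhere. Hence, on $[0,\tau_1]$,
$$M\le S\le(1+2\epsilon)K_0\tau_1\le\tau_1.$$
The norm of a good neuron does not decrease while $K(p_i)\ge K_1/2$. Whenever $p_i\in\mathcal A$, (14) gives
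$$K(p_i)'\ge\frac\kappa{nr_i}\ge\frac\kappa{\sqrt\varsigma+\tau}.$$
Decrease $\varsigma_0$ so that $\kappa\log(\epsilon\tau_1/\sqrt{\varsigma_0})\ge1$. Every good neuron then has $K(p_i)\ge(1-\epsilon)K_0$ throughout $[\epsilon\tau_1,\tau_1]$. On that interval, $K_\psi(p_i)\ge(1-2\epsilon)K_0$ and $(nr_i)'\ge(1-3\epsilon)K_0$.

Put $A=(F,F^*)$ and $B=\|F\|^2$. All neurons contribute nonnegatively to $A$. At time $\tau_1$, we obtain
$$A\ge(1-7\epsilon)K_0^2\tau_1,\qquad A/S\ge(1-9\epsilon)K_0.$$

**Stage II: growth.** Define
$$y=\frac{K_0}2-L=A-\frac B2,\qquad\Gamma=\frac yS+\frac{\bar KS}2.$$
Since $B\le\bar KS^2$, we have $\Gamma(\tau_1)\ge(1-9\epsilon)K_0$. Equation (14) gives $SS'=A-B$, and (1) gives $y'\ge(S')^2$. Therefore
$$S'\ge\Gamma-\bar KS,\qquad\Gamma'\ge\frac{S'}{2S^2}\,(\bar KS^2-B).$$
While $S\le1-11\epsilon$, we have $\bar KS\le(1-10\epsilon)K_0$. In this range, $\Gamma>(1-10\epsilon)K_0$ implies $S'>0$ and hence $\Gamma'\ge0$. By continuity, $\Gamma$ stays at least $(1-9\epsilon)K_0$, and $S'\ge\epsilon K_0$.

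Thus $S$ reaches $1-11\epsilon$ by time $\tau=t_0$. At that moment,
$$y=S\Big(\Gamma-\frac{\bar KS}2\Big)\ge(1-11\epsilon)(1-8\epsilon)\frac{K_0}2,$$
so $L\le5\epsilon\le\epsilon_0$.

**Stage III: convergence.** Theorem 1 applies from some time $t\le t_0/n$. Before that time, $L\le L(0)\le1$. This proves the stated bound. □

### C.1 The Landscape of One Neuron

**Lemma 10** *The value $K(p)$ depends only on $\langle p,v\rangle$, and is positive when $|\langle p,v\rangle|<1$. If $0<K(p)<K_0$, then the pair $f_{p,\psi^*},F^*$ is generic and $\nabla K(p)\ne0$.*

**Proof.** Write $\psi=\psi^*$ and $\langle p,v\rangle=\rho e^{\mathrm i\theta}$. Let $\Phi$ be the autocorrelation of $\cos\alpha\,\mathbb I(|\alpha|\le\psi)$ on the circle. It is even and vanishes on $[2\psi,\pi]$. On $(0,2\psi)$,
$$2\Phi(\alpha)=(2\psi-\alpha)\cos\alpha+\sin(2\psi-\alpha),$$
$$2\Phi'(\alpha)=-2\cos\psi\cos(\psi-\alpha)-(2\psi-\alpha)\sin\alpha<0.$$
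A common face requires $\rho=1$ and $\theta\in\{0,\pm2\psi\}$, in which case $K\in\{K_0,0\}$. If $\rho=1$, then $K=\Phi(\theta)/\pi$, as in Wu et al. (2026, Lemma 10), and the claim follows.

If $\rho<1$, the map $p\mapsto\langle p,v\rangle$ is a submersion, so it suffices to find a nonzero derivative in $\langle p,v\rangle$. Writing the joint density of $\langle p,x\rangle$ and $\langle v,x\rangle$ in polar coordinates gives
$$K=(1-\rho^2)^2\int_{-\pi}^\pi\Phi(\alpha)\Psi(\rho\cos(\alpha-\theta))\,d\alpha>0,$$
where
$$\Psi(u)=\frac1{4\pi^2}\int_0^\infty\!\!\int_0^\infty r^2s^2e^{-(r^2+s^2)/2+urs}\,dr\,ds$$
is strictly increasing on $(-1,1)$. Integration by parts yields
$$\partial_\theta K=(1-\rho^2)^2\int_0^\pi\Phi'(\alpha)\big[\Psi(\rho\cos(\alpha-\theta))-\Psi(\rho\cos(\alpha+\theta))\big]d\alpha.$$
The bracket has the sign of $\rho\sin\theta$, so this derivative is nonzero unless $u=\langle p,v\rangle$ is real.

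For real $u\in[0,1)$, Mehler's formula expresses $K$ as a power series in $u$ with nonnegative coefficients. The linear coefficient is positive because $\mathbb E[\sigma_\psi(z)\operatorname{Re}z]=K_0>0$. Hence $dK/du>0$.

For real $u\in(-1,0)$, take independent standard planar Gaussians $z,z'$. Then
$$\frac K{\sqrt{1-u^2}}=\mathbb E\Big[\sigma_\psi(z)\,\sigma_\psi\Big(z'+\frac u{\sqrt{1-u^2}}z\Big)\Big].$$
The sector is a convex cone, so adding one of its elements never decreases $\sigma_\psi$. The right side is therefore nondecreasing in $u$, and $dK/du\ge-uK/(1-u^2)>0$. □

## Appendix D. Proof of Theorem 3

**Proof.** Constants may now depend on the regular minimum. Let $N$ contain all neurons, and define $\beta$ and $Y$ as in Appendix B. Let $\mathbf G$ be the Gram matrix of the $f_j^*$, which is positive definite as in Lemma 9. Let $\mathbf N$ be the diagonal matrix counting the neurons assigned to each target. Put
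$$\zeta=(p_i-v_{j(i)},\Delta_i)_i,\qquad D=\|\zeta\|,\qquad Q=\tfrac12\beta^\top\mathbf G\beta.$$

Near the minimum, the $r_i$ are bounded below, so $\mathcal E\asymp\max_is_i\asymp D$. We have $L-Q=\frac12\|J\|^2+(J,Y)$. By Lemma 7, the derivative of $L$ under dilation is at least $cD-C\|\beta\|D$ at generic points, and the velocity of the dilation is $\zeta+O(D^2)$. In a sufficiently small neighborhood, every Clarke subgradient therefore satisfies
$$L-Q\asymp D,\qquad g_{\rm ang}\cdot\zeta\ge c_1D,\qquad\|g_{\rm ang}\|\le C_1,\tag{15}$$
where $g_{\rm ang}=(g_{p_i},g_{\psi_i})_i$. By (6), its radial components are
$$g_{r_i}=(R,f_i)=(\mathbf G\beta)_{j(i)}+O(D).\tag{16}$$

**Part (a).** Whenever $D>0$, (15) gives $\|\dot\xi\|\ge c$. Shrinking the neighborhood and using (1), we obtain
$$\frac d{dt}(L-Q)\le-\|\dot\xi\|^2+C\|\beta\|\|\dot\xi\|\le-c'.$$
Hence $D$ reaches zero within time $O(D(0))$ and stays there. Afterwards, (16) gives $\dot\beta=-\mathbf{NG}\beta$, so $\beta$ and $L=Q$ decay exponentially.

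The speed is bounded, so the total displacement is $O(D(0)+\|\beta(0)\|)$. A flow that starts close enough therefore never leaves the neighborhood.

**Part (b).** Enlarge $C_1$ so that $\kappa=c_1^2/C_1^2\le1/2$, and set $\gamma_0=\sqrt{1-\kappa}$. A tangent step has norm at least one, so its normalization is the projection onto the unit ball and is nonexpansive. By (15),
$$D_{t+1}^2\le D_t^2-2c_1\eta_tD_t+C_1^2\eta_t^2.$$
Put $\bar D_t=C_1^2\eta_t/c_1$. The right side is convex in $D_t$, and its values at $0$ and $\bar D_t$ are $\kappa\bar D_t^2$ and $(1-\kappa)\bar D_t^2$. By induction, $D_0\le\bar D_0$ implies $D_t\le\bar D_0\gamma^t$ while the iterates stay in the neighborhood.

By (16), $\beta_{t+1}=(\mathbf I-\eta\mathbf{NG})\beta_t+O(D_t)$. The matrix $\mathbf{NG}$ is similar to a positive definite matrix of trace at most $n/2$. Thus $\mathbf I-\eta\mathbf{NG}$ is a strict contraction in a suitable norm. For constants depending also on $\eta$ and $\gamma$,
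$$D_t+\|\beta_t\|\le C(\eta_0+\|\beta_0\|)e^{-ct}.$$
Summing (16) bounds the displacement of each $r_i$ by $C(\eta_0+\|\beta_0\|)$. For small $\eta_0$ and a close starting point, the iterates therefore remain in the neighborhood. Finally, $L_t\le C(D_t+\|\beta_t\|^2)$. □

## Appendix E. Proof of Theorem 4

**Proof.** For $d=1$, the field (3) consists of integrals over arcs with locally Lipschitz endpoints, so it is locally Lipschitz. Uniqueness and reflection symmetry give $w_{1,2}=a\pm\mathrm ib$.

Write $\psi=\psi^*$, $u=2a-1$, and $\theta=\arctan(b/a)$. Splitting the sector of $w_1$ at $\psi-\theta$ and $\psi$ gives
$$-\pi\dot w_1=u\int_{\theta-\psi}^{\psi-\theta}\cos\alpha\,e^{\mathrm i\alpha}d\alpha+\int_{\psi-\theta}^{\psi+\theta}(a\cos\alpha+b\sin\alpha)e^{\mathrm i\alpha}d\alpha-\int_{\psi-\theta}^\psi\cos\alpha\,e^{\mathrm i\alpha}d\alpha.$$
The real part of the right side is $\pi K_0u+O(|u|\theta+\theta^2)$. Its imaginary part is
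$$\tfrac12u\theta\sin2\psi+2b\theta\sin^2\psi+\tfrac12\theta^2\cos2\psi+O(\theta^3).$$
Since $\theta=2b+O(|u|b+b^3)$, we obtain
$$\dot u=-2K_0u+O(|u|b+b^2),\qquad\dot b=-\frac2\pi b^2+O(|u|b+b^3).$$

Choose $\Lambda$ large and then $b_0$ small. On the boundary $|u|=\Lambda b^2$, the quantity $|u|$ decreases at a rate of order $b^2$, while $\Lambda b^2$ changes at rate $O(b^3)$. The region $\{|u|\le\Lambda b^2,\ 0<b\le b_0\}$ is therefore invariant, and $-\dot b\asymp b^2$ inside it.

It follows that $b(t)=\Theta(t^{-1})$. In the notation of Appendix D, we have $D\asymp b$ and $\beta=O(b^2)$, so (15) gives $L\asymp b$. □
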